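\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.8cm,right=1.8cm,top=2cm]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{Rule}{Rule}
\theoremstyle{definition}
\newtheorem{rema}{Remark}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\ud}{u^{\dagger}}
\newcommand{\yd}{y^{\dagger}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A sampled Hanke--Raus rule for IRSGD]{A sampled Hanke--Raus rule with an oracle inequality for iteratively regularized stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
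\maketitle

\begin{quote}
\textbf{Abstract.} Bajpai, Mittal and Giri gave a convergence theorem for iteratively regularized stochastic gradient descent (IRSGD) stopped by the Hanke--Raus rule. It assumes that no residual falls below a fixed fraction of the noise level, it needs the residuals of all equations at every step, and it has no error bound. We keep their setting of nonlinear ill-posed systems with the tangential cone condition and summable damping, and propose a noise-level-free rule that uses only the sampled residuals. Under their noise condition, or under a doubling condition on the noise, the rule terminates almost surely. Up to a factor and an exponentially small remainder, its mean square error is at most that of any fixed iterate plus the propagated noise and the squared damping tail. If a lower bound for the constant in the noise condition is known, the factor is independent of the noise level and of the number of equations. Otherwise it can be made to grow arbitrarily slowly, and no method can keep it bounded. Order-optimal rates, up to the same factor, follow under a range condition, a H\"older source condition of order at most $1/2$ and sufficiently fast decay of the damping. For the original rule we find a noise condition that, when the solution is unique, is necessary and sufficient for the convergence of all approximate minimizers of the Hanke--Raus functional.
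\end{quote}

\section{Introduction}

Let $U,Y_0,\dots,Y_{P-1}$ be real Hilbert spaces. We consider the ill-posed system
\begin{equation}\label{system}
F_i(u)=\yd_i,\qquad i=0,1,\dots,P-1,
\end{equation}
with nonlinear operators $F_i:\mathfrak D(F_i)\subset U\to Y_i$. We also write it as $F(u)=\yd$ in the product space $Y^P=Y_0\times\dots\times Y_{P-1}$. Only a perturbation $y^\delta$ of $\yd$ is observed, and the noise level $\delta:=\|y^\delta-\yd\|$ is unknown.

The Landweber iteration \cite{HNS} and Scherzer's damped version of it \cite{Sch} use all $P$ equations in each step. Stochastic gradient descent (SGD) uses one, see \cite{JZZ}. Bajpai, Mittal and Giri \cite{BMG} combined sampling and damping in the IRSGD method
\begin{equation}\label{irsgd}
u_{k+1}^\delta=u_k^\delta-\omega_kF_{i_k}'(u_k^\delta)^*\big(F_{i_k}(u_k^\delta)-y_{i_k}^\delta\big)-\lambda_k(u_k^\delta-u_0),\qquad u_0^\delta=u_0,
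\end{equation}
where the $i_k$ are independent and uniform on $\{0,\dots,P-1\}$. Following Hanke and Raus \cite{HR} and Real \cite{Real}, they stop at a minimizer of
\begin{equation}\label{Psi}
\Psi(k,y^\delta):=(k+a)\|F(u_k^\delta)-y^\delta\|^2,\qquad a\ge1 .
\end{equation}
By Bakushinskii's veto \cite{Bak}, some restriction on the noise is needed. The main theorem of \cite{BMG} asserts mean square convergence as $\delta\to0$, provided that all iterates satisfy
\begin{equation}\label{old}
\|F(u_k^\delta)-y^\delta\|\ge\varkappa\delta .
\end{equation}
Conditions of this type are also used in \cite{Jin16,Real}, and in \cite{SBG} for a stochastic flow.

The theorem leaves three problems open. It does not quantify the error. The search for the minimizer has no end point and takes $P$ forward evaluations per step; reducing this cost is proposed as a problem in \cite[Remark 2.2]{BMG}. Finally, \eqref{old} is restrictive: when the derivative has dense range, it fails for every fixed noise direction (Proposition \ref{fail} below).

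Much more is known when the noise level is given. A posteriori rules for stochastic methods are studied in \cite{HJLZ,GJ,RSW}. Optimal rates at the stopping index were obtained by Jahn, Pillaud-Vivien and Schertzer \cite{JPS} for linear SGD, and by Jin \cite{Jin26} for a loping stochastic mirror descent method, including nonlinear problems with a range condition. For unknown noise level, linear theory relies on the Muckenhoupt conditions of Kindermann and Neubauer \cite{KN,Kin}. We refer to \cite{KR} for convex Tikhonov regularization and to \cite{HSKR} for a numerical study of the nonlinear Landweber iteration. We know of no published error bound for nonlinear SGD with heuristic stopping.

Our results are listed below. They assume the tangential cone condition, step sizes in a suitable fixed interval, and summable damping (Assumption \ref{ass}). They include SGD ($\lambda_k=0$) and the Landweber iteration ($\lambda_k=0$, $P=1$).

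\begin{itemize}
\item We introduce a rule that needs no residuals beyond those computed by \eqref{irsgd}. It has an integer parameter $s$. Under \eqref{old}, or under a doubling condition with constant $\varkappa$, it terminates almost surely, and for $s\ge s_0(\varkappa)$ its index $\bar k$ satisfies
\[
\E\|u^\delta_{\bar k}-\ud\|^2\le C2^s\inf_{j\ge0}\Big\{\E\|u_j^\delta-\ud\|^2+\frac{(j+1)\delta^2}{P}+\Big(\sum_{k\ge j}\lambda_k\Big)^2+Pe^{-\frac{j+1}{16P}}\Big\}.
\]
Here $C$ and $s_0$ do not depend on $P$ or $\delta$, and no source condition is used (Theorem \ref{oracle}, Corollary \ref{ms}).

\item If $\varkappa$ is unknown, $2^s$ can be replaced for small $\delta$ by a factor that grows arbitrarily slowly. No method attains a bounded factor for all $\varkappa$ at once, uniformly in the solution (Proposition \ref{lower}).

\item Suppose in addition that a range condition and a source condition of order $\nu\in(0,1/2]$ hold, and that $\sum_{k\ge j}\lambda_k=O(j^{-\nu})$. Then the mean square error is $O(2^s\delta^{4\nu/(2\nu+1)})$, which is the optimal order for fixed $s$ (Theorem \ref{rates}).

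\item For the original rule we replace \eqref{old} by a weaker condition. If the solution is unique, or $F$ is linear, or $\lambda_k\equiv0$, this condition is necessary and sufficient for the convergence of all approximate minimizers of \eqref{Psi} (Theorem \ref{qual}).
\end{itemize}

The main tool is a two-sided comparison of the iterates with an arbitrary point, which need not be a solution and may be a later iterate. It holds along every sample path and takes the place of spectral theory.

\medskip
\textbf{Outline.} Section \ref{sec2} contains the assumptions, the rules and the basic estimates. Convergence and error bounds are proved in Section \ref{sec3}. Section \ref{sec4} verifies the noise conditions for linear problems and for a nonlinear example, and Section \ref{sec5} concludes.

\section{Iteratively regularized stochastic gradient descent in Hilbert spaces}\label{sec2}

We write $B_\eps(u)$ for the closed ball of radius $\eps$ about $u$, and $\mathcal F_k:=\sigma(i_0,\dots,i_{k-1})$. A \emph{path} is a realization of $(i_k)_{k\ge0}$. Probabilities and expectations refer to the path only. Noisy data always have $\delta>0$, and the iterates for exact data are denoted by $u_k$.

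\subsection{Assumptions and stopping rules}

The following assumption is in force throughout the paper.

\begin{assum}\label{ass}
Let $R>2\rho>0$ and $B:=B_R(u_0)$.
\begin{itemize}
\item[(i)] Each $F_i$ is continuously Fr\'echet differentiable on $B$, with $\|F_i'(u)\|\le L$.
\item[(ii)] There is $\eta\in[0,1)$ such that, for all $i$ and all $u,v\in B$,
\[
\|F_i(v)-F_i(u)-F_i'(u)(v-u)\|\le\eta\|F_i(v)-F_i(u)\|.
\]
\item[(iii)] The system \eqref{system} has a solution $\hat u\in B_\rho(u_0)$.
\item[(iv)] The parameters are fixed in advance, with $0<\omega\le\omega_k\le\Omega$, $0\le\lambda_k\le\lambda_{\max}<\frac12$ and
\[
\Lambda_j:=\sum_{k\ge j}\lambda_k<\infty,\qquad D:=2(1-\eta)-\frac{\Omega L^2}{1-\lambda_{\max}}>0 .
\]
\end{itemize}
\end{assum}

These conditions hold in the setting of \cite{BMG}, with $R=\rho+c(\rho)$ in the notation used there. Continuity of $F_i'$ enters \cite{BMG} through its stability lemma. We fix the constants
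\[
c_0:=\frac{\omega D}{2},\qquad C_0:=\frac{16\Omega}{D},\qquad\text{and any}\quad\Theta\ge\frac{4R^2(1+\Lambda_0)^2}{c_0}.
\]

Let $k_\infty\le\infty$ be the first index with $u_k^\delta\notin B$, and put $u_k^\delta:=u^\delta_{k_\infty}$ for $k>k_\infty$. The full residual, the sampled residual and the smallest residual along the path are
\[
\Res(v):=\|F(v)-y^\delta\|,\qquad r_k:=\|F_{i_k}(u_k^\delta)-y^\delta_{i_k}\|,\qquad \hat\delta:=\inf_{k<k_\infty}\Res(u_k^\delta).
\]

\begin{Rule}[Hanke--Raus, \cite{BMG}]\label{rule1}
Let $k_*$ be the smallest minimizer of $\Psi(k,y^\delta)$ over $0\le k<k_\infty$.
\end{Rule}

This index exists whenever $\hat\delta>0$. For the second rule, put $n_m:=2^m-1$. The $m$-th \emph{epoch} is $I_m:=\{n_m,\dots,n_{m+1}-1\}$, and it has $2^m$ elements. If $n_{m+1}\le k_\infty$, define
\[
W_m:=\sum_{k\in I_m}r_k^2+R^2\Lambda_{n_m}^2 .
\]
The sum is a sampled version of $\Psi/P$. We call the epoch \emph{complete} if $n_{m+1}<k_\infty$ and $\sum_{k<n_{m+1}}r_k^2\le\Theta$. The complete epochs are those with $0\le m<M$, for some $M\le\infty$.

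\begin{Rule}[Sampled Hanke--Raus]\label{rule2}
Fix a nondecreasing function $s(\cdot)$ with positive integer values, possibly constant. If $M<\infty$, put $s:=s(M)$ and let $m_*$ be the smallest integer $m\ge s$ such that
\begin{equation}\label{test}
W_{l+s}\ge2W_l\qquad\text{for all }l\text{ with }m\le l<M-s .
\end{equation}
Set $\bar k:=n_{m_*}$ if $M\ge s$, and $\bar k:=0$ otherwise.
\end{Rule}

Since $m_*\le\max\{s,M-s\}$, the iterate $u^\delta_{\bar k}$ has been computed and lies in $B$. Algorithm \ref{alg} implements the rule. It terminates exactly when $M<\infty$.

\begin{algorithm}
\caption{IRSGD with the sampled Hanke--Raus rule}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Given:} $F_i$, $y_i^\delta$, $u_0$, $(\omega_k)$, $(\lambda_k)$, $R$, $\Theta$ and $s(\cdot)$. Set $k=0$.
\REPEAT
\STATE Store $u_k^\delta$ if $k+1$ is a power of $2$.
\STATE Draw $i_k$, perform the step \eqref{irsgd}, record $r_k$, and increase $k$ by one.
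\UNTIL{$u_k^\delta\notin B$ or $\sum_{l<k}r_l^2>\Theta$}
\RETURN $u^\delta_{\bar k}$, with $\bar k$ given by Rule \ref{rule2}.
\end{algorithmic}
\end{algorithm}

\begin{rema}
Rule \ref{rule2} looks for the last valley of $(W_m)$, whereas Rule \ref{rule1} looks for the deepest valley of $\Psi$. That a local minimizer of a heuristic functional can be better than the global one was shown for Tikhonov regularization by Raus and H\"amarik \cite{RH}. Taking the first index after which all tests are passed is the pattern of Lepskii's method \cite{Lep}.
\end{rema}

Given a solution $\ud\in B_{2\rho}(u_0)$, we measure how well the noisy data can be fitted near $\ud$ by
\[
d_\delta(\eps):=\inf\{\Res(v):v\in B\cap B_\eps(\ud)\},\qquad\eps\ge0 .
\]
This function is nonincreasing, and $d_\delta(0)=\delta$. It is an analogue, for the noise, of Hofmann's distance function \cite{Hof}.

\begin{assum}[Noise conditions]\label{noise}
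Each result names the condition that it uses. Here $\varkappa\in(0,1]$.
\begin{itemize}
\item[(N1)] $\hat\delta\ge\varkappa\delta$.
\item[(N2)] $d_\delta(2\eps)\ge\varkappa\,d_\delta(\eps)$ for all $\eps\ge0$.
\item[(N3)] For a family $\{y^\delta\}$ with $\delta\to0$: for every $\eps>0$ there is $\varkappa_\eps>0$ such that $\hat\delta\ge\varkappa_\eps d_\delta(\eps)$ for all sufficiently small $\delta$.
\end{itemize}
\end{assum}

Condition (N1) is \eqref{old}. The doubling condition (N2) does not involve the iterates.

\begin{rema}\label{implies}
With a fixed $\varkappa$, each of (N1) and (N2) implies (N3) and
\begin{equation}\label{poly}
\hat\delta>0,\qquad\log(1/\hat\delta)\le C\log(1/\delta)\quad\text{for small }\delta,
\end{equation}
with $C$ independent of the path. This is clear for (N1). Under (N2) we have $\hat\delta\ge d_\delta(2R)\ge\varkappa^nd_\delta(\eps)$ whenever $2^n\eps\ge2R$, which gives (N3). As $F$ is $L\sqrt P$-Lipschitz on $B$, the choice $\eps=\delta/(2L\sqrt P)$ gives $d_\delta(\eps)\ge\delta/2$. Hence $d_\delta(2R)>0$, and \eqref{poly} follows.
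\end{rema}

\subsection{Analysis for the heuristic rules}

The lemmas of this subsection use no noise condition and also hold for exact data. The first two are valid along every path.

\begin{lemma}\label{comp}
Let $v\in B$, let $0\le j\le n\le k_\infty$ be integers, and put
\[
S:=\sum_{k=j}^{n-1}r_k^2,\qquad T:=\sum_{k=j}^{n-1}\|F_{i_k}(v)-y_{i_k}^\delta\|^2\le n\Res(v)^2 .
\]
Then
\begin{align}
\|u_n^\delta-v\|^2+c_0S&\le\big(\|u_j^\delta-v\|+\sqrt{C_0T}+2R\Lambda_j\big)^2,\label{fw}\\
\|u_j^\delta-v\|&\le\|u_n^\delta-v\|+\sqrt{6\Omega(S+T)}+2R\Lambda_j.\label{bw}
\end{align}
In particular,
\begin{equation}\label{budget}
\text{if }j=0\text{ and }C_0T\le R^2,\text{ then }S\le\Theta .
\end{equation}
\end{lemma}

\begin{proof}
Write $x_k:=\|u_k^\delta-v\|$, $X:=\max_{j\le k\le n}x_k$, $\sigma_k:=\|F_{i_k}(v)-y_{i_k}^\delta\|$ and
\[
p_k:=\big\langle F_{i_k}(u_k^\delta)-y_{i_k}^\delta,\;F_{i_k}'(u_k^\delta)(u_k^\delta-v)\big\rangle .
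\]
By the cone condition, $F_{i_k}'(u_k^\delta)(u_k^\delta-v)$ differs from $F_{i_k}(u_k^\delta)-F_{i_k}(v)$ by at most $\eta(r_k+\sigma_k)$. Therefore
\begin{equation}\label{pk}
(1-\eta)r_k^2-2r_k\sigma_k\le p_k\le2r_k^2+2r_k\sigma_k .
\end{equation}
Put $\gamma_k:=\omega_k/(1-\lambda_k)\in[\omega,2\Omega]$. Then $u_{k+1}^\delta=(1-\lambda_k)z_k+\lambda_ku_0$, where
\[
z_k:=u_k^\delta-\gamma_kF_{i_k}'(u_k^\delta)^*\big(F_{i_k}(u_k^\delta)-y_{i_k}^\delta\big).
\]
The lower bound in \eqref{pk} and the inequality $4r_k\sigma_k\le\frac D2r_k^2+\frac8D\sigma_k^2$ give
\begin{equation}\label{zk}
\|z_k-v\|^2\le x_k^2-\gamma_kDr_k^2+4\gamma_kr_k\sigma_k\le x_k^2-c_0r_k^2+C_0\sigma_k^2 .
\end{equation}
From $\|f+g\|^2\le\|f\|^2+2\langle g,f+g\rangle$ we get $x_{k+1}^2\le\|z_k-v\|^2+2R\lambda_kx_{k+1}$. Set $\alpha:=x_j^2+C_0T$ and $\beta:=2R\Lambda_j$. Summation yields
\[
x_l^2+c_0\sum_{k=j}^{l-1}r_k^2\le\alpha+\beta X,\qquad j\le l\le n .
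\]
Thus $X^2\le\alpha+\beta X$, so $X\le\sqrt\alpha+\beta$ and $\alpha+\beta X\le(\sqrt\alpha+\beta)^2$. This proves \eqref{fw}.

The upper bound in \eqref{pk} gives
\[
x_k^2-x_{k+1}^2\le2\langle u_k^\delta-u_{k+1}^\delta,u_k^\delta-v\rangle\le2\omega_kp_k+2R\lambda_kx_k\le6\Omega(r_k^2+\sigma_k^2)+2R\lambda_kx_k .
\]
Summing from an index at which $x_k=X$, we obtain $X^2\le x_n^2+6\Omega(S+T)+\beta X$, and \eqref{bw} follows. Finally, \eqref{budget} follows from \eqref{fw} and $\|u_0-v\|\le R$.
\end{proof}

\begin{lemma}\label{horizon}
Let $c_1:=(R-2\rho)^2/C_0$. If $n\delta^2\le c_1$, then
\[
n<k_\infty,\qquad\|u_n^\delta-\hat u\|^2\le\rho^2+C_0n\delta^2,\qquad\sum_{k<n}r_k^2\le\Theta .
\]
In particular, $2^{M+1}>c_1\delta^{-2}$ for noisy data.
\end{lemma}

\begin{proof}
For $k<k_\infty$, convexity and \eqref{zk} with $v=\hat u$ give
\[
\|u_{k+1}^\delta-\hat u\|^2\le(1-\lambda_k)\big(\|u_k^\delta-\hat u\|^2+C_0\delta^2\big)+\lambda_k\rho^2 .
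\]
By induction, $\|u_k^\delta-\hat u\|^2\le\rho^2+C_0k\delta^2$ and $\|u_k^\delta-u_0\|\le2\rho+\sqrt{C_0c_1}=R$ for all $k\le n$. The bound on the sum is \eqref{budget} with $v=\hat u$. So every epoch with $n_{m+1}\delta^2\le c_1$ is complete.
\end{proof}

The next two lemmas bound a full residual by sampled ones. The first is uniform in the data, but its constant depends on $P$. The second concerns fixed data and has absolute constants.

\begin{lemma}\label{cover}
There are an event $\mathcal E$ of probability one and a constant $C_1$ with the following property. For each path in $\mathcal E$ there is $m_0$ such that, for all data and all $m\ge m_0$ with $n_{m+1}\le k_\infty$,
\[
2^m\min_{k\in I_m}\Res(u_k^\delta)^2\le C_1W_m .
\]
\end{lemma}

\begin{proof}
Fix $\lfloor2^m/P\rfloor$ disjoint blocks of $P$ consecutive steps in $I_m$. Call a block good if every equation is drawn in it exactly once. Blocks are good independently, with probability $p=P!/P^P$. Let $\mathcal E$ be the event that, for all large $m$, the epoch $I_m$ contains at least $p2^m/(2P)$ good blocks. Chebyshev's inequality and the Borel--Cantelli lemma give $\mathbb P(\mathcal E)=1$.

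Let $J$ be a good block with first element $k$. For $l\in J$,
\[
\|F_{i_l}(u_k^\delta)-y_{i_l}^\delta\|\le r_l+L\|u_l^\delta-u_k^\delta\|\le r_l+L\sum_{n\in J}(\Omega Lr_n+R\lambda_n).
\]
Squaring and summing over $l\in J$ gives $\Res(u_k^\delta)^2\le C\sum_{l\in J}(r_l^2+R^2\lambda_l^2)$, with $C=C(P,L,\Omega)$. Now sum over the good blocks and use $\sum_{l\in I_m}\lambda_l^2\le\Lambda_{n_m}^2$.
\end{proof}

\begin{lemma}\label{good}
Fix the data and $j\ge0$. Define $\mu$ by $j\in I_\mu$, and put $t_m:=2^m/P$. There is an event $G_j$ with $\mathbb P(G_j)\ge1-4Pe^{-(j+1)/(16P)}$ on which the following hold for all $m\ge\mu$:
\begin{itemize}
\item[(G1)] no equation is drawn more than $4t_m$ times in the steps $k<n_{m+1}$;
\item[(G2)] if $n_{m+1}\le k_\infty$, then $\sum_{k\in I_m}r_k^2\ge\frac12t_m\min_{k\in I_m}\Res(u_k^\delta)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The number $N$ of draws of a given equation before step $n_{m+1}$ satisfies $\E e^N\le e^{2(e-1)t_m}$. Hence $\mathbb P(N>4t_m)\le e^{-t_m/8}$.

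Put $V_k:=r_k^2/\Res(u_k^\delta)^2$ if $k<k_\infty$ and $\Res(u_k^\delta)>0$, and $V_k:=1/P$ otherwise. Then $0\le V_k\le1$ and $\E[V_k\mid\mathcal F_k]=1/P$. By convexity, $\E[e^{-V_k}\mid\mathcal F_k]\le\exp(-(1-e^{-1})/P)$. Markov's inequality gives
\[
\mathbb P\Big(\sum_{k\in I_m}V_k<\frac{t_m}2\Big)\le\exp\Big(\frac{t_m}2-(1-e^{-1})t_m\Big)\le e^{-t_m/8},
\]
and (G2) holds outside this event.

Let $x:=e^{-t_\mu/8}\le e^{-(j+1)/(16P)}$. If $x\le\frac12$, the total probability of failure is at most $(P+1)\sum_{n\ge1}x^n\le4Px$. If $x>\frac12$, the bound is trivial.
\end{proof}

\section{Convergence analysis}\label{sec3}

We treat exact data first, then convergence for noisy data, and then error bounds. As in \cite{HJLZ,BMG}, the convergence results are proved along each path of an event of probability one.

\subsection{Convergence for the exact-data case}

Convergence for exact data is stated in \cite{BMG}. We give a short proof on $\mathcal E$, which is a variant of the argument in \cite{HNS}.

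\begin{theorem}\label{exact}
Along every path in $\mathcal E$, the iterates $u_k$ converge to a solution $u_\infty\in B_{2\rho}(u_0)$ of \eqref{system}, and $\liminf_{k\to\infty}k\|F(u_k)-\yd\|^2=0$.
\end{theorem}

\begin{proof}
Lemma \ref{horizon} with $\delta=0$ gives $u_k\in B_\rho(\hat u)$ for all $k$, and $\sum_kr_k^2\le\Theta$. Hence $W_m\to0$. By Lemma \ref{cover} there are $l_m\in I_m$ with $l_m\|F(u_{l_m})-\yd\|^2\to0$. Applying \eqref{bw} with $n=l_m$ and $v=u_{l_m}$, we find
\[
\limsup_{m\to\infty}\|u_j-u_{l_m}\|\le\eps_j:=\Big(6\Omega\sum_{k\ge j}r_k^2\Big)^{1/2}+2R\Lambda_j .
\]
So $\|u_j-u_{j'}\|\le\eps_j+\eps_{j'}$, where $\eps_j\to0$. Thus $(u_k)$ is a Cauchy sequence. Its limit is a solution because $F(u_{l_m})\to\yd$.
\end{proof}

\subsection{Regularization quality}

In this subsection we fix a path in $\mathcal E$ and a family $\{y^\delta\}$ with $\delta\to0$, and we take $\ud:=u_\infty$ in the definition of $d_\delta$. By Lemma \ref{horizon}, the continuity of $F_i$ and $F_i'$, and induction,
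\begin{equation}\label{stab}
u_k^\delta\to u_k\quad\text{as }\delta\to0,\qquad\text{for each fixed }k .
\end{equation}
The next lemma weakens the usual a priori requirement $k\delta^2\to0$.

\begin{lemma}\label{apriori}
Let $k(\delta)$ be integers such that $k(\delta)\to\infty$ and $k(\delta)d_\delta(\eps)^2\to0$ for every $\eps>0$. Then $k(\delta)<k_\infty$ for small $\delta$, and $u^\delta_{k(\delta)}\to\ud$.
\end{lemma}

\begin{proof}
Let $0<4\eps\le R-2\rho$, and choose $j$ with $\|u_j-\ud\|+2R\Lambda_j<\eps$. For small $\delta$, the same inequality holds for $u_j^\delta$, and $j<\min\{k(\delta),k_\infty\}$. Moreover, there is $v\in B_\eps(\ud)$ with $C_0k(\delta)\Res(v)^2\le\eps^2$. For $j\le n\le\min\{k(\delta),k_\infty\}$, inequality \eqref{fw} gives $\|u_n^\delta-v\|\le3\eps$. Hence $\|u_n^\delta-\ud\|\le4\eps$, and in particular $u_n^\delta\in B$. It follows that $k(\delta)<k_\infty$ and $\|u^\delta_{k(\delta)}-\ud\|\le4\eps$.
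\end{proof}

We call indices $k(\delta)<k_\infty$ \emph{approximate minimizers} if
\[
\Psi(k(\delta),y^\delta)-\inf_{k<k_\infty}\Psi(k,y^\delta)\to0\qquad\text{as }\delta\to0 .
\]
The damping can move the exact iteration away from a solution that it meets after finitely many steps. We therefore introduce the set of solutions
\[
Z:=\{\ud\}\cup\{u_k:F(u_k)=\yd\}.
\]
Clearly $Z=\{\ud\}$ if the solution in $B$ is unique or if $\lambda_k\equiv0$. The same holds for linear $F$, because $u_0+\overline{\operatorname{Ran}F^*}$ contains all iterates and only one solution.

\begin{theorem}\label{qual}
The following statements hold for every path in $\mathcal E$ and every family $\{y^\delta\}$.
\begin{itemize}
\item[(i)] If {\rm(N3)} holds, then $\operatorname{dist}(u^\delta_{k(\delta)},Z)\to0$ for all approximate minimizers $k(\delta)$.
\item[(ii)] If {\rm(N3)} fails, then there are $\eps>0$ and, along a sequence $\delta\to0$, approximate minimizers with $\|u^\delta_{k(\delta)}-\ud\|>\eps$.
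\item[(iii)] Let {\rm(N3)} hold and $\hat\delta>0$. Let $s(\cdot)$ be unbounded, with $s(M)\le M/2$ for large $M$. Then Algorithm \ref{alg} terminates and $u^\delta_{\bar k}\to\ud$.
\end{itemize}
In particular, if $Z=\{\ud\}$, then {\rm(N3)} is necessary and sufficient for convergence to $\ud$ along all approximate minimizers.
\end{theorem}

\begin{proof}
By \eqref{stab} and Theorem \ref{exact},
\[
\limsup_{\delta\to0}\,\inf_{k<k_\infty}\Psi(k,y^\delta)\le\inf_k\,(k+a)\|F(u_k)-\yd\|^2=0 .
\]
So the approximate minimizers are exactly the indices with $\Psi(k(\delta),y^\delta)\to0$.

(i) Passing to subsequences, we may assume that $k(\delta)$ is constant or tends to infinity. If $k(\delta)=k$, then \eqref{stab} gives $u_k^\delta\to u_k$ and $F(u_k)=\yd$, so $u_k\in Z$. If $k(\delta)\to\infty$, then
\[
k(\delta)d_\delta(\eps)^2\le\varkappa_\eps^{-2}\,\Psi(k(\delta),y^\delta)\to0
\]
for every $\eps>0$, and Lemma \ref{apriori} applies.

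(ii) There are $\eps>0$, data $y^{\delta_q}$ with $\delta_q\to0$, and indices $l_q<k_\infty$ such that
\[
\Res(u^{\delta_q}_{l_q})<d_q/q,\qquad\text{where }d_q:=d_{\delta_q}(\eps)\in(0,\delta_q].
\]
A point of $B$ with residual below $d_q$ lies outside $B_\eps(\ud)$. It therefore suffices to find, along a subsequence, indices $k_q<k_\infty$ with $\Psi(k_q,y^{\delta_q})\to0$ and $\Res(u^{\delta_q}_{k_q})<d_q$.

If $l_q\le q/d_q^2$ for infinitely many $q$, take $k_q=l_q$ for these $q$. Otherwise, put $N_q:=\lfloor q/d_q^2\rfloor$, so that $N_q<l_q$ for large $q$. Apply \eqref{budget} with $n=N_q$ and the later iterate $v=u^{\delta_q}_{l_q}$. Since $T\le1/q$, we get $\sum_{k<N_q}r_k^2\le\Theta$ for large $q$. The number of epochs contained in $[d_q^{-2},N_q)$ tends to infinity, and $d_q^{-2}\to\infty$. We can thus choose such an epoch $I_{m_q}$ with $W_{m_q}\to0$ and $m_q\to\infty$. Lemma \ref{cover} yields $k_q\in I_{m_q}$ with $\Psi(k_q,y^{\delta_q})\to0$. As $k_q\ge d_q^{-2}$, for large $q$ we have
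\[
\Res(u^{\delta_q}_{k_q})^2\le d_q^2\,\Psi(k_q,y^{\delta_q})<d_q^2 .
\]

(iii) By Lemma \ref{cover}, every complete epoch with $m\ge m_0$ satisfies $2^m\hat\delta^2\le C_1(\Theta+R^2\Lambda_0^2)$. Hence $M<\infty$. By Lemma \ref{horizon}, $M\to\infty$ as $\delta\to0$, and so $2^M\hat\delta^2$ remains bounded. For small $\delta$ we have $s\le m_*\le M-s$, where $s=s(M)\to\infty$. Thus $\bar k\to\infty$ and $\bar k\hat\delta^2\le2^{M-s}\hat\delta^2\to0$. Now apply (N3) and Lemma \ref{apriori}.
\end{proof}

\begin{rema}
All selected iterates lie in $B$. So if the hypotheses of (i) or (iii) hold almost surely, then the conclusions for $k_*$ and $\bar k$ also hold in mean square, by bounded convergence. For $Z=\{\ud\}$ this gives the conclusion of the main theorem of \cite{BMG} with (N3) in place of \eqref{old}. The proof in \cite{BMG} treats the exact iteration as terminated once it meets a solution, which amounts to this case.

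In \cite{BMG}, the index $k_\infty$ refers to $\mathfrak D(F)$ and not to $B$. The pathwise statement (i) and its proof remain valid with that convention, if $\hat\delta$ is the infimum over the longer trajectory. Part (ii) does not exclude that the exact minimizer converges for a particular family violating (N3).
\end{rema}

\subsection{Oracle inequality and convergence rates}

We now come to the main result. In this subsection $\ud$ is any solution in $B_{2\rho}(u_0)$, and it may depend on the path. The propagated noise is measured by
\[
K(t):=\begin{cases}t\delta^2&\text{under (N1)},\\[2pt]\inf_{v\in B}\big\{\|v-\ud\|^2+t\Res(v)^2\big\}&\text{under (N2)}.\end{cases}
\]
In both cases $K(t)\le t\delta^2$.

\begin{theorem}\label{oracle}
There are constants $C_*=C_*(D,\omega,\Omega,\rho/R)$ and $s_0=s_0(D,\omega,\Omega,\varkappa)$ with the following property. Fix noisy data, an index $j\ge0$ and a path in $G_j$, and assume {\rm(N1)} or {\rm(N2)}. Then Algorithm \ref{alg} terminates, with
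\begin{equation}\label{cost}
2^M\le\max\{j+1,\;4P\Theta\hat\delta^{-2}\}.
\end{equation}
If moreover $s=s(M)\ge s_0$, then
\begin{equation}\label{orineq}
\|u^\delta_{\bar k}-\ud\|^2\le C_*2^s\Big(\|u_j^\delta-\ud\|^2+K\Big(\frac{j+1}P\Big)+R^2\Lambda_j^2\Big).
\end{equation}
Under {\rm(N1)} one can take $2^{s_0}\le C(D,\omega,\Omega)\,\varkappa^{-2}$.
\end{theorem}

\begin{proof}
Let $j\in I_\mu$. By (G2), every complete epoch with $m\ge\mu$ satisfies $t_m\hat\delta^2\le2\Theta$. Since $\hat\delta>0$ and $2^\mu\le j+1$, this proves termination and \eqref{cost}.

\emph{Step 1: an upper bound after the index $j$.} Denote the bracket in \eqref{orineq} by $Q$, and put $K_m:=K(t_m)$. Then
\[
0<K_m\le K_{m+1}\le2K_m,\qquad K_m\to\infty,\qquad K_\mu\le Q .
\]
Under (N2), positivity and divergence follow from $K(t)\ge t\,d_\delta(2R)^2$ and Remark \ref{implies}. Let $m_1$ be the smallest $m>\mu$ with $K_m\ge Q$. Then $Q\le K_{m_1}\le2Q$.

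Choose $v_m\in B$ with $\|v_m-\ud\|^2+t_m\Res(v_m)^2\le2K_m$; under (N1) take $v_m=\ud$. By (G1),
\begin{equation}\label{Tm}
\sum_{k<n_{m+1}}\|F_{i_k}(v_m)-y^\delta_{i_k}\|^2\le4t_m\Res(v_m)^2\le8K_m,\qquad m\ge\mu .
\end{equation}
Insert this into \eqref{fw} with $v=v_m$. We obtain a constant $C_2=C_2(c_0,C_0)\ge1$ such that
\begin{equation}\label{star}
\|u_n^\delta-\ud\|^2+\sum_{k=j}^{n-1}r_k^2+R^2\Lambda_j^2\le C_2K_m\qquad\text{for }m\ge m_1,\ \ j\le n\le\min\{n_{m+1},k_\infty\}.
\end{equation}

Put $c_2:=\min\{1/(2C_2),1/(16C_0)\}$. If $2^sQ>c_2(R-2\rho)^2$, then \eqref{orineq} follows from $\|u^\delta_{\bar k}-\ud\|\le2R$. We may therefore assume that
\begin{equation}\label{small}
2^sQ\le c_2(R-2\rho)^2 .
\end{equation}
Then $u_j^\delta\in B$, and so $j<k_\infty$.

\emph{Step 2: the run is long enough.} Let $m=m_1+s$, so that $K_m\le2^{s+1}Q$. By \eqref{star} and \eqref{small}, every iterate with $j\le n\le\min\{n_{m+1},k_\infty\}$ is within $R-2\rho$ of $\ud$, and hence lies in $B$. Thus $n_{m+1}<k_\infty$. Also $8C_0K_m\le R^2$, so \eqref{Tm} and \eqref{budget} give $\sum_{k<n_{m+1}}r_k^2\le\Theta$. The epoch $I_m$ is therefore complete, that is,
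\begin{equation}\label{long}
M>m_1+s .
\end{equation}

\emph{Step 3: the test \eqref{test} is passed from $m_1$ on.} By \eqref{star},
\begin{equation}\label{Wup}
W_m\le C_2K_m\qquad\text{for }m_1\le m<M .
\end{equation}
Under (N1), it follows from (G2) and \eqref{Wup} that
\[
W_{m+s}\ge\tfrac12t_{m+s}\varkappa^2\delta^2=2^{s-1}\varkappa^2K_m\ge2W_m\qquad\text{for }m_1\le m<M-s,
\]
provided that $2^s\ge4C_2\varkappa^{-2}$.

Under (N2), we have $K(t)=\inf_{\eps\ge0}\{\eps^2+t\,d_\delta(\eps)^2\}$, and therefore
\[
K(4\varkappa^{-2}t)=\inf_{\eps\ge0}\big\{4\eps^2+4\varkappa^{-2}t\,d_\delta(2\eps)^2\big\}\ge4K(t).
\]
Choose integers $q\ge2$ and $b\ge1$ with $2^q\ge4\varkappa^{-2}$ and $4^b\ge2C_2$. Then $K_{m+q}\ge4K_m$ for all $m$. Let $m_1\le m<M$, and let $l\in I_m$ minimize $\Res(u_l^\delta)$. Using $u_l^\delta$ as a competitor in the definition of $K$, and then \eqref{star} and (G2), we get
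\[
2C_2K_m\le K_{m+bq}\le\|u_l^\delta-\ud\|^2+2^{bq}t_m\Res(u_l^\delta)^2\le C_2K_m+2^{bq+1}W_m .
\]
Hence $W_m\ge2^{-bq-1}C_2K_m$. If $s\ge s_0:=bq^2$, then $K_{m+s}\ge4^{bq}K_m$. Together with \eqref{Wup} this yields
\[
W_{m+s}\ge2^{-bq-1}C_2K_{m+s}\ge2^{bq-1}C_2K_m\ge2W_m\qquad\text{for }m_1\le m<M-s .
\]
In both cases we conclude that $m_*\le\max\{s,m_1\}$.

\emph{Step 4: the error at $\bar k=n_{m_*}$.} If $m_*\ge m_1$, then $j\le\bar k\le n_{m_1+s}$. So \eqref{star} with $m=m_1+s$ gives $\|u^\delta_{\bar k}-\ud\|^2\le2^{s+1}C_2Q$.

Now let $m_*<m_1$, and put $\Sigma:=\sum_{m=m_*}^{m_1-1}W_m$. By \eqref{long}, the test \eqref{test} applies to every term of this sum. Therefore
\[
2\Sigma\le\sum_{m=m_*+s}^{m_1+s-1}W_m\le\Sigma+\sum_{m=m_1}^{m_1+s-1}W_m\le\Sigma+2^sC_2K_{m_1},
\]
and so $\Sigma\le2^{s+1}C_2Q$. Apply \eqref{bw} between the indices $\bar k$ and $n_{m_1}$, with $v=v_{m_1}$. Here $S\le\Sigma$ and $R^2\Lambda_{\bar k}^2\le\Sigma$, while $T\le16Q$ by \eqref{Tm}. This gives
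\[
\|u^\delta_{\bar k}-\ud\|\le\|u^\delta_{n_{m_1}}-\ud\|+2\|v_{m_1}-\ud\|+\sqrt{6\Omega(\Sigma+16Q)}+2\sqrt\Sigma .
\]
The first term is at most $\sqrt{2C_2Q}$ by \eqref{star}, and the second is at most $4\sqrt Q$. This proves \eqref{orineq}.
\end{proof}

\begin{cor}\label{ms}
Let {\rm(N1)} or {\rm(N2)} hold almost surely, with a deterministic $\varkappa$. Then Algorithm \ref{alg} terminates almost surely.
\begin{itemize}
\item[(i)] If $s\ge s_0$ is constant, then for all $j\ge0$,
\begin{equation}\label{msineq}
\E\|u^\delta_{\bar k}-\ud\|^2\le C_*2^s\Big(\E\|u_j^\delta-\ud\|^2+\frac{(j+1)\delta^2}{P}+R^2\Lambda_j^2\Big)+16R^2Pe^{-\frac{j+1}{16P}} .
\end{equation}
\item[(ii)] If $s(\cdot)$ is unbounded, then there are $C_3,\delta_0>0$ such that \eqref{msineq} holds for $\delta\le\delta_0$ and $j+1\le\delta^{-2}$, with $s$ replaced by $s_\delta:=s(\lceil C_3\log(1/\delta)\rceil)$.
\end{itemize}
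\end{cor}

\begin{proof}
The algorithm terminates on each $G_j$, and $\mathbb P(G_j)\to1$. For (i), use \eqref{orineq} on $G_j$ and the bound $4R^2$ on its complement. For (ii), Lemma \ref{horizon} shows that $s(M)\ge s_0$ once $\delta$ is small, uniformly in the path. On $G_j$, the bounds \eqref{cost} and \eqref{poly} give $M\le C_3\log(1/\delta)$, and hence $s(M)\le s_\delta$.
\end{proof}

In case (ii) the rule does not depend on $\varkappa$, and $s(\cdot)$ can be chosen so that $2^{s_\delta}$ diverges as slowly as we wish. Some divergence is unavoidable, whatever method is used.

\begin{prop}\label{lower}
There is a linear problem satisfying Assumption \ref{ass}, with $P=1$ and $\lambda_k\equiv0$, for which no reconstruction map $\Phi$, deterministic or randomized, has the following property. For every $\varkappa\in(0,1]$ there are $C(\varkappa),\delta_0(\varkappa)>0$ such that
\[
\E\|\Phi(y^\delta)-\ud\|^2\le C(\varkappa)\inf_{j\ge0}\big\{\|u_j^\delta-\ud\|^2+(j+1)\delta^2+e^{-j/16}\big\}
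\]
for all $\ud\in B_\rho(u_0)$ and all data satisfying {\rm(N1)} and $\delta\le\delta_0(\varkappa)$.
\end{prop}

\begin{proof}
Let $(\phi_n)_{n\ge1}$ be the standard basis of $\ell^2$, and let $F\phi_n:=\phi_{n+1}/n$. Take $u_0=0$, $\rho=1$, $R=3$ and $\omega_k=1$. For $0<\eps<1$ consider the data $y^{(n)}:=(\phi_{n+1}+\eps\phi_1)/n$. The iterates are $(1-(1-n^{-2})^j)\phi_n$, and $\hat\delta=\eps/n$.

As data for $\ud=0$, they have $\delta\le2/n$ and satisfy (N1) with $\varkappa=\eps/2$. The choice $j=n$ shows that the infimum tends to $0$ as $n\to\infty$. As data for $\ud=\phi_n$, they have $\delta=\eps/n$ and satisfy (N1) with $\varkappa=1$. The choice $j=\lceil n^2/\eps\rceil$ shows that the upper limit of the infimum is at most $e^{-2/\eps}+\eps\le2\eps$. Letting $n\to\infty$ in
\[
1\le2\,\E\|\Phi(y^{(n)})\|^2+2\,\E\|\Phi(y^{(n)})-\phi_n\|^2
\]
would give $1\le4C(1)\eps$, which is false for small $\eps$.
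\end{proof}

Corollary \ref{ms} turns a priori error estimates into estimates for Rule \ref{rule2}. We carry this out under the range condition of \cite{HNS}. The dual sequence and the use of a weight to absorb the nonlinear terms are adapted from Jin's analysis for known noise levels \cite{Jin26}.

\begin{theorem}\label{rates}
Let $\ud\in B_{2\rho}(u_0)$ be a deterministic solution, and put $A:=F'(\ud)$ and $A_i:=F_i'(\ud)$. Assume that there are bounded linear operators $H_i(u)$ on $Y_i$ with
\begin{equation}\label{range}
F_i'(u)=H_i(u)A_i,\qquad\|H_i(u)-I\|\le c_H\|u-\ud\|\qquad(u\in B).
\end{equation}
Let $u_0-\ud=(A^*A)^\nu\xi$ for some $\xi\in U$ and $\nu\in(0,\frac12]$, and let $\Lambda_j=O(j^{-\nu})$. Suppose that {\rm(N1)} or {\rm(N2)} holds almost surely with a fixed $\varkappa$. Then, for constant $s\ge s_0$,
\[
\E\|u^\delta_{\bar k}-\ud\|^2=O\big(\delta^{4\nu/(2\nu+1)}\big)\qquad\text{as }\delta\to0 .
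\]
For unbounded $s(\cdot)$, the same bound holds with the additional factor $2^{s_\delta}$.
\end{theorem}

\begin{proof}
Let $n:=\lceil\delta^{-2/(2\nu+1)}\rceil$ and $e_k:=u_k^\delta-\ud$. For small $\delta$, Lemma \ref{horizon} gives $n<k_\infty$ and $\sum_{k<n}r_k^2\le\Theta$ along every path. The constants below do not depend on $\delta$, $k$ or the path. We claim that
\begin{equation}\label{avg}
\sum_{k<n}\E\|e_k\|^2\le Cn^{1-2\nu}.
\end{equation}
Then some $j\in[n/2,n)$ satisfies $\E\|e_j\|^2\le Cn^{-2\nu}$, and Corollary \ref{ms} with this $j$ proves the theorem.

Splitting the spectrum of $A^*A$ at $1/n$, we can write $e_0=A^*w_0+h$ with $\|h\|\le n^{-\nu}\|\xi\|$ and $\|w_0\|\le n^{1/2-\nu}\|\xi\|$. Regard each $Y_i$ as a subspace of $Y^P$. With $\gamma_k=\omega_k/(1-\lambda_k)$ as before, define
\[
g_k:=H_{i_k}(u_k^\delta)^*\big(F_{i_k}(u_k^\delta)-y^\delta_{i_k}\big),\qquad w_{k+1}:=(1-\lambda_k)(w_k-\gamma_kg_k)+\lambda_kw_0 .
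\]
By induction, $e_k=A^*w_k+h$ for $k\le n$. From \eqref{range} and the cone condition we obtain
\[
\|F_{i_k}(u_k^\delta)-\yd_{i_k}-A_{i_k}e_k\|\le\tfrac{c_H}2\|e_k\|\,\|A_{i_k}e_k\|\le c_H\|e_k\|(r_k+\delta).
\]
Since $\|e_k\|\le2R$, it follows that $\|g_k\|\le Cr_k$ and $\|g_k-A_{i_k}e_k\|\le C(\|e_k\|r_k+\delta)$.

Put $X_k:=\|w_k\|^2$ and $\zeta_k:=-2\gamma_k\langle w_k,A_{i_k}e_k\rangle$. Convexity and Young's inequality give
\begin{align*}
X_{k+1}&\le X_k+\zeta_k+C\|w_k\|(\|e_k\|r_k+\delta)+Cr_k^2+\lambda_kX_0\\
&\le(1+\theta_k)X_k+\zeta_k+\frac{\omega}{2P}\|e_k\|^2+C(r_k^2+n\delta^2)+\lambda_kX_0,
\end{align*}
where $\theta_k:=C'r_k^2+1/n$ for some $C'\ge1$. As $2|\zeta_k|\le X_k+C$, we have $\zeta_k\le(1+2\theta_k)\zeta_k+\theta_k(X_k+C)$. Hence
\begin{equation}\label{drift}
X_{k+1}\le(1+2\theta_k)\Big(X_k+\zeta_k+\frac{\omega}{2P}\|e_k\|^2\Big)+C(\theta_k+n\delta^2)+\lambda_kX_0 .
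\end{equation}
The weight $\pi_k:=\prod_{l<k}(1+2\theta_l)^{-1}$ is $\mathcal F_k$-measurable, and $e^{-2(C'\Theta+1)}\le\pi_k\le1$ for $k\le n$. Furthermore,
\[
\E[\zeta_k\mid\mathcal F_k]=-\frac{2\gamma_k}{P}\langle e_k-h,e_k\rangle\le-\frac\omega P\|e_k\|^2+\frac{2\Omega}P\|h\|^2 .
\]
Multiply \eqref{drift} by $\pi_{k+1}$, take expectations and sum over $k<n$. The result is
\[
\sum_{k<n}\E\|e_k\|^2\le C\big(X_0+n\|h\|^2+1+n^2\delta^2\big)\le Cn^{1-2\nu},
\]
which is \eqref{avg}.
\end{proof}

The exponent $4\nu/(2\nu+1)$ is the optimal one for this source condition, even when $\delta$ is known \cite[Section 3.2]{EHN}. Neither $c_H$ nor $\|\xi\|$ is required to be small.

\section{Validation of the noise conditions and discussion}\label{sec4}

In \cite[Remark 2.3]{BMG}, condition \eqref{old} is described as one that can be supported only by experiments. Here we examine the noise conditions analytically. We first show that (N1) often fails.

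\begin{prop}\label{fail}
Fix a path in $\mathcal E$, and let $y^\delta=\yd+\delta z$, where $z$ is a unit vector in $\overline{\operatorname{Ran}F'(u_\infty)}$. Then $\hat\delta/\delta\to0$ as $\delta\to0$.
\end{prop}

\begin{proof}
Take $\ud=u_\infty$. For each $h\in U$ we have $\Res(\ud+\delta h)/\delta\to\|F'(\ud)h-z\|$. Hence $d_\delta(\eps)=o(\delta)$ for every $\eps>0$. Fix $N>0$, and choose $m=m(\delta)$ with $N\le2^m\delta^2<2N$. For small $\delta$, Lemma \ref{apriori} gives $n_{m+1}<k_\infty$. Moreover \eqref{budget}, applied to a point $v$ with $\Res(v)=o(\delta)$, gives $\sum_{k<n_{m+1}}r_k^2\le\Theta$. By Lemma \ref{cover},
\[
N\hat\delta^2/\delta^2\le2^m\hat\delta^2\le C_1(\Theta+R^2\Lambda_0^2).
\]
Since $N$ is arbitrary, the claim follows.
\end{proof}

Next, let $A:U\to Y^P$ be bounded and linear, and let $\mathfrak m$ be the spectral measure of $AA^*$ associated with the vector $y^\delta-\yd$. The Muckenhoupt condition \cite{KN,Kin} reads
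\begin{equation}\label{MC}
\int_{(1/t,\infty)}\sigma^{-1}\,d\mathfrak m(\sigma)\le C_{\mathrm M}\,t\,\mathfrak m([0,1/t])\qquad\text{for all }t>0 .
\end{equation}

\begin{prop}\label{muck}
Suppose that, for some $c\ge1$ and all $0\le\eps\le2R$,
\begin{equation}\label{sand}
\yd+A\big(B_{\eps/c}(0)\big)\subset F\big(B\cap B_\eps(\ud)\big)\subset\yd+A\big(B_{c\eps}(0)\big).
\end{equation}
Then \eqref{MC} implies {\rm(N2)}, with $\varkappa$ depending only on $c$ and $C_{\mathrm M}$.
\end{prop}

\begin{proof}
Put $z:=y^\delta-\yd\ne0$, $\Delta(\eps):=\inf_{\|h\|\le\eps}\|Ah-z\|$ and
\[
\mathcal K(t):=\min_h\big\{\|h\|^2+t\|Ah-z\|^2\big\}=\int\frac{t}{1+t\sigma}\,d\mathfrak m(\sigma).
\]
By \eqref{MC},
\[
\mathcal K(t)\le(1+C_{\mathrm M})\,t\,\mathfrak m([0,1/t])\le4(1+C_{\mathrm M})\,t\,\mathcal K'(t).
\]
Hence $\mathcal K(\tau t)\ge5\mathcal K(t)$ for $\tau:=5^{4(1+C_{\mathrm M})}$, and $\mathcal K$ maps $(0,\infty)$ onto itself. Given $\eps>0$, choose $t$ with $\mathcal K(t)=\eps^2$. Then $t\Delta(\eps)^2\le\eps^2$ and
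\[
5\eps^2\le\mathcal K(\tau t)\le4\eps^2+\tau t\Delta(2\eps)^2 .
\]
Thus $\Delta(2\eps)\ge\tau^{-1/2}\Delta(\eps)$. Iterating this and using \eqref{sand}, we find $\varkappa=\varkappa(c,C_{\mathrm M})$ such that
\[
d_\delta(2\eps)\ge\Delta(2c\eps)\ge\varkappa\Delta(\eps/c)\ge\varkappa d_\delta(\eps)\qquad\text{for }\eps\le R .
\]
For $\eps>R$ we have $d_\delta(2\eps)=d_\delta(2R)\ge\varkappa d_\delta(R)\ge\varkappa d_\delta(\eps)$.
\end{proof}

\subsection{Linear case}

If $F=A$ is linear, then \eqref{sand} holds with $c=2R/(R-2\rho)$, and \eqref{range} holds with $H_i=I$. The noise hypotheses of Section \ref{sec3} are therefore met by every family that satisfies \eqref{MC} with a fixed constant. This condition depends neither on the path nor on how the system is divided into equations.

\subsection{Nonlinear case}

Consider the recovery of a growth rate $u\in L^2(0,1)$ from
\[
F(u)=\exp(Ju),\qquad(Ju)(x):=\int_0^xu(t)\,dt .
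\]
Let $F_i(u)\in L^2(i/P,(i+1)/P)$ be the restriction of $F(u)$. Take $2\rho<R<\frac12$ and $\ud\in B_\rho(u_0)$.

The operator $F$ is injective, and $F'(u)h=F(u)\,Jh$. We have $\|Jh\|_\infty\le\|h\|$, and $|e^x-1-x|\le|x|\,|e^x-1|$ for real $x$. So Assumption \ref{ass}(i)--(iii) holds with $\eta=2R$ and $L=e^{\|u_0\|+R}$. Condition \eqref{range} holds with $H_i(u)$ the multiplication by $\exp(J(u-\ud))$.

We check \eqref{sand} with $A=J$. The second inclusion holds because $F(u)-\yd=J\big(uF(u)-\ud\yd\big)$ and $u\mapsto uF(u)$ is Lipschitz on $B$. For the first, let $f=\yd+Jh$ with $\|h\|\le\frac12\min\yd$, and put $v:=f'/f$. Then $F(v)=f$ and $v-\ud=(h-\ud Jh)/f$, so that $\|v-\ud\|\le C\|h\|$. This gives the first inclusion for large $c$.

Now let $y^\delta=\yd+\delta z/\|z\|$, where $z$ is a fixed realization of Brownian motion on $[0,1]$. Its covariance operator is $JJ^*$, with eigenvalues $\sigma_n=((n-\frac12)\pi)^{-2}$. The coefficients of $z$ in the eigenbasis are $\sqrt{\sigma_n}\,\chi_n$, with independent standard normal $\chi_n$. Let $N$ be the number of eigenvalues greater than $1/t$. Condition \eqref{MC} is invariant under scaling of the noise, and it is trivial for $N=0$. For $N\ge1$ it follows from
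\[
\sigma_N\sum_{n\le N}\chi_n^2\le C_{\mathrm M}\,\sigma_{2N}\sum_{N<n\le2N}\chi_n^2 .
\]
By the strong law of large numbers, almost every $z$ satisfies this for all $N$ with a finite $C_{\mathrm M}$.

Fix such a $z$, and choose the parameters as in Assumption \ref{ass}(iv). Then (N2) holds with $\varkappa$ independent of $\delta$. By Theorem \ref{qual}, Rule \ref{rule1} converges almost surely and in mean square. Rule \ref{rule2} satisfies the bounds of Corollary \ref{ms}. On the other hand, $F'(\ud)$ has dense range, so by Proposition \ref{fail} condition \eqref{old} fails along almost every path. The theorem of \cite{BMG} does not cover this example.

\section{Conclusion}\label{sec5}

Under Assumption \ref{ass} and either (N1) or (N2), the residuals that IRSGD computes anyway suffice to end the iteration and to select an iterate that satisfies an oracle inequality. The noise level is not needed. If the constant $\varkappa$ is unknown as well, the loss is an arbitrarily slowly growing factor, and some such loss is unavoidable. For the original Hanke--Raus functional, (N3) is the exact condition for convergence of all approximate minimizers whenever $Z=\{\ud\}$.

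Two limitations remain. By Lemma \ref{horizon}, Algorithm \ref{alg} takes at least a constant times $\delta^{-2}$ steps before it selects an earlier iterate, whereas the comparison index in Theorem \ref{rates} is only of order $\delta^{-2/(2\nu+1)}$. Also, the damping must be summable, as in \cite{BMG}. It would be interesting to know which additional information permits a shorter run, and whether a similar inequality holds for nonsummable damping.

\end{document}
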